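\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Dmax}{\Delta_{\max}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{BelMan beyond KL: The Limits of $f$-Divergences for Gaussian Bandits with Monotone Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{BelMan beyond KL}
\institute{}
\maketitle

\begin{abstract}
The BelMan algorithm of Basu, Senellart and Bressan scores an arm by its expected reward minus a penalty. The penalty is the KL-divergence from the arm's belief to the barycentre of all the beliefs, weighted by a function of time called the \emph{exposure}. We determine how far this rule can be improved by choosing any $f$-divergence as the penalty and any monotone, horizon-independent exposure. We work with unit-variance Gaussian rewards whose means lie in $(0,1)$. With three or more arms, no choice gives logarithmic regret on all instances. The best order that can be guaranteed on every instance is $\log^2T$. The best worst-case regret that can be guaranteed at all large horizons is of order $(T\log T)^{3/4}(\log\log T)^{-1/4}$. Total variation with an \emph{increasing} exposure attains both rates, up to factors that depend only on the number of arms. With a decreasing exposure, as BelMan prescribes, no $f$-divergence has worst-case regret $O(T^\gamma)$ for any $\gamma<1$. Two arms are an exception: adding the $\chi^2$-divergence to the KL-divergence, with an explicit decreasing exposure, attains the Lai--Robbins bound and worst-case regret $O(\sqrt{T\log T})$.
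\end{abstract}

\section{Introduction}\label{sec:intro}
In a \emph{stochastic bandit} problem, a gambler repeatedly draws one of $K$ arms with unknown reward distributions. Her \emph{regret} after $T$ rounds is the expected reward lost by not always drawing a best arm. On a fixed instance, the optimal growth of regret is logarithmic, with a constant identified by Lai and Robbins~\cite{lairobbins}. In the worst case over instances, it is of order $\sqrt T$ for fixed $K$~\cite{lattimore}. Both frequentist and Bayesian index policies attain the Lai--Robbins constant~\cite{garivier,kaufmann}. Such policies are called \emph{asymptotically efficient}.

The authors of~\cite{belman} proposed a geometric design, BelMan, for rewards in an exponential family. BelMan summarises the posterior beliefs on the arms by their barycentre, the \emph{pseudobelief}. It then weighs the expected reward of each arm against the KL-divergence from its belief to the pseudobelief. The weight of the divergence, the \emph{exposure}, decreases with time in order to favour exploitation. The authors report logarithmic regret in experiments with Bernoulli rewards, and they leave asymptotic efficiency open.

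This design has two evident degrees of freedom. One is the exposure, whose tuning is raised as a question in~\cite{belman}. The other is the divergence. KL-divergence belongs to the family of $f$-divergences, the standard invariant divergences of information geometry~\cite{amari}, which also contains the $\alpha$-divergences and total variation. We ask what regret is possible when the two are optimised together.

\textbf{Our contribution.} We answer this question for unit-variance Gaussian rewards with means in $(0,1)$. We keep the pseudobelief and the additive form of the index. We allow every $f$-divergence, and every monotone exposure that is fixed without knowledge of the horizon or of the rewards. Let
\[
\rho(T)\triangleq\frac{(T\log T)^{3/4}}{(\log\log T)^{1/4}} .
\]

First, for $K\ge3$, a nonincreasing exposure fails whatever the divergence. The worst-case regret is not $O(T^\gamma)$ for any $\gamma<1$, and on some fixed instance the regret is not polylogarithmic (Theorem~\ref{thm:dec}).

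Second, a nondecreasing exposure meets two barriers (Theorem~\ref{thm:inc}). The worst-case regret is at least of order $\rho(T)$ for infinitely many $T$. Moreover, if the regret is $O(T^{4/5})$ on every instance, an arm with gap $\Delta_b$ receives at least of the order of $\log^2T/(\Delta_b\Dmax)^2$ draws in expectation, where $\Dmax$ is the largest gap.

Third, both barriers are tight. Total variation with exposure of order $\log t/\sqrt{\log\log t}$ matches them up to factors that depend only on $K$ (Theorem~\ref{thm:tv}). For $K\ge3$, total variation is therefore an optimal divergence for this rule, and the exposure has to move in the direction opposite to the one originally proposed.

Finally, the restriction to $K\ge3$ is necessary. For two arms, the divergence $\KL+\chi^2$ with an explicit decreasing exposure is asymptotically efficient and has worst-case regret $O(\sqrt{T\log T})$ (Theorem~\ref{thm:two}).

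Section~\ref{sec:method} develops the geometry, Section~\ref{sec:analysis} gives the matching bounds, and Section~\ref{sec:two} treats two arms. The proofs are in the supplementary material that follows the references.

\section{Methodology}\label{sec:method}
\textbf{Bandit Problem.} An instance is a vector $\mu\in(0,1)^K$ with $K\ge2$. Arm $a$ yields independent $\Nor(\mu_a,1)$ rewards, and $m_{a,n}$ is the average of its first $n$ rewards. We write $\mu^*\triangleq\max_a\mu_a$, $\Delta_a\triangleq\mu^*-\mu_a$ and $\Dmax\triangleq\max_a\Delta_a$. If $N_a(T)$ counts the draws of arm $a$ in the first $T$ rounds, the regret and the worst-case regret are
\[
R_T(\mu)\triangleq\sum_a\Delta_a\,\E N_a(T),\qquad R_T^*\triangleq\sup_{\mu\in(0,1)^K}R_T(\mu).
\]
Regret is \emph{polylogarithmic} on $\mu$ if $R_T(\mu)=O(\log^kT)$ for some $k$, which may depend on $\mu$. The positive constants $c_K$ and $C_K$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$.

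\textbf{Beliefs and Pseudobelief.} We use flat priors and start by drawing each arm once. \emph{Step} $t\ge K$ is the decision taken after $t$ rounds. At this step, let $n_a\triangleq N_a(t)$ and $m_a\triangleq m_{a,n_a}$. The belief on arm $a$ is $b_a=\Nor(m_a,1/n_a)$. The pseudobelief $\bar b$ is the Gaussian that minimises $\sum_a\KL(b_a\|\bar b)$. It is obtained by matching moments~\cite[Theorem~1]{belman}:
\[
\bar b=\Nor(\bar m,\sigma^2),\qquad \bar m=\frac1K\sum_am_a,\qquad
\sigma^2=\frac1K\sum_a\Big((m_a-\bar m)^2+\frac1{n_a}\Big).
\]

Throughout, $f:(0,\infty)\to\mathbb R$ is convex and not affine, with $f(1)=0$. The $f$-divergence between positive densities is $D_f(p\|q)\triangleq\int q\,f(p/q)\in[0,\infty]$.

\begin{definition}[$f$-BelMan]\label{def:alg}
An \emph{exposure} is a deterministic sequence $\tau(t)\in(0,\infty)$. At step $t$, \emph{$f$-BelMan} draws the arm
\begin{equation}\label{eq:rule}
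\argmax_a\ \big(m_a-\tau(t)D_a\big),\qquad D_a\triangleq D_f(b_a\|\bar b),
\end{equation}
with ties resolved in favour of the smallest label.
\end{definition}

For $f(x)=x\log x$, this is the index that~\cite{belman} derives for its I-projection, with the barycentre tilted by the focal distribution $\exp(X/\tau(t))$.\footnote{Line~9 of Algorithm~1 in~\cite{belman} can also be read as optimising the barycentre after tilting. For Gaussians, tilting turns the belief $\Nor(c,v)$ into $\Nor(c+v/\tau,v)$ and shifts the reward by $1/\tau$. Optimising over $c$ undoes the first change, and the second adds the same constant to every divergence. The exposure would then have no effect, so we compute the barycentre before tilting.}

\textbf{Relative Widths: What the Divergence Sees.} We define the \emph{relative position} $z_a\triangleq(m_a-\bar m)/\sigma$ and the \emph{relative width} $s_a\triangleq1/(\sigma\sqrt{n_a})$ of each belief. They satisfy $\sum_a(z_a^2+s_a^2)=K$. With $d\triangleq\max_am_a-\min_am_a$, we also have
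\begin{equation}\label{eq:sigma}
\max\Big\{\frac{d^2}{2K},\ \frac{1}{K\min_an_a}\Big\}\le\sigma^2\le\frac{d^2}{4}+\frac1{\min_an_a}.
\end{equation}
Let $p_{z,s}$ be the density of $\Nor(z,s^2)$, and let $q\triangleq p_{0,1}$. An affine change of variable gives $D_a=D_f(p_{z_a,s_a}\|q)$.

\begin{definition}[Profile]
The \emph{profile} of $f$ is $\Psi(s)\triangleq D_f(p_{0,s}\|q)$ for $0<s\le1$, extended by $\Psi(s)\triangleq0$ for $s>1$.
\end{definition}

We fix the notation
\[
B\triangleq e^{18K},\qquad C\triangleq4KB,\qquad \omega(s)\triangleq s\sqrt{\log(e+1/s)} .
\]
The function $\omega$ is increasing, and $\omega(\lambda s)\ge\lambda\omega(s)$ for $0<\lambda\le1$.

\begin{lemma}[Geometry of the profile]\label{lem:profile}
For every $f$, the following hold.
\begin{enumerate}
\item[(i)] $\Psi$ is convex and nonincreasing, with values in $[0,\infty]$.
\item[(ii)] If $|z|\le\sqrt K$ and $s\le1/(2B)$, then $\Psi(Bs)\le D_f(p_{z,s}\|q)\le\Psi(s/B)$.
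\item[(iii)] If $|z|\le\sqrt K$ and $s\le\sqrt K$, then $\int\min(p_{z,s},q)\asymp\omega(s)$.
\item[(iv)] If $\Psi(0+)<\infty$, then $\liminf_{s\to0}\big(\Psi(0+)-\Psi(s)\big)/\omega(s)>0$.
\end{enumerate}
\end{lemma}

Thus the penalty of a well-sampled arm is governed by its relative width. For a bounded profile, we can view $\Psi(0+)-\Psi(s_a)$ as an exploration bonus. This bonus is concave in $s_a$, and it cannot vanish faster than that of total variation.

\textbf{Exploitation and Recovery: Two Constraints on the Exposure.} Small regret imposes two deterministic inequalities on $\tau$ and $\Psi$. The first says that a best arm must sometimes win against an arm that has been drawn less often. Let $\tau_-(T)\triangleq\min_{T\le t\le2T}\tau(t)$.

\begin{lemma}[Exploitation]\label{lem:exploit}
Suppose that $f$-BelMan has regret $o(T)$ on every instance. Then $\Psi$ is finite on $(0,\infty)$, and the following hold.
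\begin{enumerate}
\item[(i)] For every instance, every arm $b$ with $\Delta_b>0$, and all large $T$,
\begin{equation}\label{eq:exploit}
\tau_-(T)\left[\Psi\Big(\frac{C}{\Dmax\sqrt T}\Big)-\Psi\Big(\frac{1}{C\Dmax\sqrt{\E N_b(2T)}}\Big)\right]\le2\Delta_b .
\end{equation}
\item[(ii)] There are $L,\eta>0$, depending only on $K$, with the following property. If $\mu\in[\frac14,\frac12]^K$ has smallest positive gap $\delta$, $\delta^2T\ge2L$, and $R^*_{2T}\le\eta\delta T$, then
\[
\tau_-(T)\,[\Psi(s)-\Psi(2s)]\le2\delta\qquad\text{for }s=\frac{C}{\Dmax\sqrt T}.
\]
\end{enumerate}
\end{lemma}

The second inequality says that the best arm must be able to recover from a very poor first reward.

\begin{lemma}[Recovery]\label{lem:recover}
Suppose that $\tau$ is nondecreasing and that $f$-BelMan has regret $O(T^{4/5})$ on every instance. Let $y_T\triangleq\frac12\sqrt{\log T}$. For all large $T$,
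\[
\tau(T)\,\big[\Psi(1/T)-\Psi(C/y_T)\big]\ge y_T/2 .
\]
\end{lemma}

\section{Theoretical Performance Analysis}\label{sec:analysis}
\textbf{Decreasing Exposure.} We begin with the direction prescribed in~\cite{belman}.

\begin{theorem}[Failure of decreasing exposure]\label{thm:dec}
Let $K\ge3$. For every $f$ and every nonincreasing exposure:
\begin{enumerate}
\item[(a)] $\limsup_{T\to\infty}R_T^*/T^\gamma=\infty$ for every $\gamma<1$;
\item[(b)] there is an instance on which the regret is not polylogarithmic.
\end{enumerate}
\end{theorem}

Intuitively, a poor third arm keeps the pseudobelief wide while the two best arms are almost tied. To exploit their small gap, the weighted penalty must vary little between a lightly sampled arm and a heavily sampled one. It is then too flat to sustain exploration on another instance.

\textbf{Increasing Exposure.} Reversing the direction leads to weaker obstructions.

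\begin{theorem}[Lower bounds for increasing exposure]\label{thm:inc}
Let $K\ge2$. For every $f$ and every nondecreasing exposure:
\begin{enumerate}
\item[(a)] if the regret is $O(T^{4/5})$ on every instance, then for every instance and every arm $b$ with $\Delta_b>0$,
\[
\liminf_{T\to\infty}\frac{\E N_b(T)}{\log^2T}\ge\frac{c_K}{\Delta_b^2\,\Dmax^2};
\]
\item[(b)] $\limsup_{T\to\infty}R_T^*/\rho(T)\ge c_K$.
\end{enumerate}
\end{theorem}

The two rates have a simple informal explanation. A first reward near $-\sqrt{\log T}$ harms an arm twice. It lowers its mean by $\sqrt{\log T}$. It also widens the pseudobelief, which shrinks the arm's relative width to $1/\sqrt{\log T}$. Recovery and concavity therefore require a bonus of at least $s\log T$ at smaller widths $s$. In an ordinary run, $s_b$ is about $1/(\Dmax\sqrt{n_b})$. The bonus then exceeds $\Delta_b$ until $n_b$ reaches $\log^2T/(\Delta_b\Dmax)^2$. Equal gaps near $T^{-1/4}$ give the exponent $3/4$.

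\textbf{Total Variation.} Both bounds are attained by one algorithm.

\begin{theorem}[Matching upper bounds]\label{thm:tv}
Let $K\ge2$ and $f(x)=|x-1|/2$. There is a constant $A=A(K)$ such that the increasing exposure
\[
\tau(t)=\frac{A\,x_t^2}{\sqrt{\log(e+x_t)}},\qquad x_t\triangleq\sqrt{8\log t},
\]
gives, for all $T\ge16$, all instances and all arms $b$ with $\Delta_b>0$,
\[
\E N_b(T)\le\frac{C_K\log^2T}{\Delta_b^2\,\Dmax^2}\Big(1+\frac{\log(1/\Delta_b)}{\log\log T}\Big),
\qquad R_T^*\le C_K\,\rho(T).
\]
\end{theorem}

The three theorems together give the following answer to our question.

\begin{corollary}[Optimal rates]\label{cor:main}
Let $K\ge3$. Every $f$-BelMan with monotone exposure satisfies $\limsup_TR_T^*/\rho(T)\ge c_K$. If its regret is polylogarithmic on every instance, then on every instance
\[
\liminf_{T\to\infty}\frac{R_T(\mu)}{\log^2T}\ge c_K\sum_{b:\Delta_b>0}\frac1{\Delta_b\,\Dmax^2}.
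\]
In particular, none has logarithmic regret on all instances. The algorithm of Theorem~\ref{thm:tv} matches both bounds up to factors that depend only on $K$.
\end{corollary}

The same arguments measure the loss incurred by other bounded divergences.

\begin{corollary}[$\alpha$-divergences]\label{cor:alpha}
Let $K\ge2$, $0<\alpha<1$ and $f(x)=1-x^\alpha$. Some increasing exposure gives regret $O\big((\log T)^{1+1/(1-\alpha)}\big)$ on every instance. Every nondecreasing exposure with regret $O(T^{4/5})$ on all instances has regret at least of this order on each instance with $\Dmax>0$.
\end{corollary}

For example, the squared Hellinger distance ($\alpha=1/2$) gives $\log^3T$.

\section{Application to Two-Armed Bandits}\label{sec:two}
With two arms, the width of the pseudobelief is asymptotically half the gap. The $\chi^2$-divergence of a narrow belief is of order $1/s_a=\sigma\sqrt{n_a}$. The difference of the penalties therefore scales with the gap, as does the difference of the means. A suitable exposure of order $t^{-1/2}$ makes these leading terms cancel, and the next term decides which arm is drawn. We tune this next term with the functions
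\[
H(u)\triangleq\sqrt{1+\frac1u}\,\exp\Big(-\frac1{2(1+u)}\Big),\qquad
\ell(t)\triangleq\log(et)+2\log\log(et).
\]

\begin{theorem}[Asymptotic efficiency for two arms]\label{thm:two}
Let $K=2$ and $f(x)=x\log x+(x-1)^2$, so that $D_f=\KL+\chi^2$. The exposure
\[
\tau(t)=\frac{1}{H(\ell(t))}\sqrt{\frac{8}{et}}
\]
is decreasing. There is an absolute constant $C_0$ such that, on every instance with gap $\Delta>0$, for all $T\ge2$ and $0<\varepsilon\le1/4$,
\[
R_T(\mu)\le\frac{2\,\ell(T)}{(1-2\varepsilon)^2\Delta}+\frac{C_0}{\varepsilon^2\Delta}.
\]
Consequently, $\limsup_TR_T(\mu)/\log T\le2/\Delta$, which is the Lai--Robbins constant, and $R_T^*=O(\sqrt{T\log T})$.
\end{theorem}

Once the counts are unbalanced, the rule draws a less sampled arm with the lower mean roughly when $nd^2/2\le\ell(t)$, where $n$ is the count of that arm. The $\chi^2$ term produces this test. The KL term keeps the rule exploring when the two empirical means almost coincide. The construction relies on an exact cancellation, and we do not propose it as a practical algorithm.

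\section{Related Work}
The pseudobelief, the exposure and the KL version of the index~\eqref{eq:rule} are due to~\cite{belman}. That paper states an asymptotic consistency theorem for bounded rewards, without a regret rate. We do not use that theorem, and we know of no published regret analysis of the rule for other divergences.

The closest lower bounds concern other families of algorithms. The authors of~\cite{cesabianchi} showed that Boltzmann exploration with a monotone learning rate is suboptimal, because it either explores for too long or commits after unlucky early rewards. Lemmas~\ref{lem:exploit} and~\ref{lem:recover} express the same tension. Here the divergence is optimised as well as the schedule, and the bounds have matching constructions.

Gore and Kalyanakrishnan~\cite{gore} ruled out polylogarithmic regret for indices that depend only on an arm's own history and are recomputed only when it is drawn. Their argument replays a two-armed instance inside a three-armed one on an exponentially compressed clock. The last step of our proof of Theorem~\ref{thm:dec}(b) uses a similar repeated compression. Their result does not cover~\eqref{eq:rule}, which reads the time through the exposure and the other arms through the pseudobelief.

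Several of our tools are standard. The representation of $f$-divergences by testing risks can be found in~\cite{liese}, and Lemma~\ref{lem:profile}(ii) is a comparison of experiments in the sense of~\cite{blackwell}. The change of measure follows~\cite{lairobbins}, and the optimism argument for Theorem~\ref{thm:tv} follows~\cite{auer}. The test that emerges in Theorem~\ref{thm:two} is close to that of DMED~\cite{honda}. Once this test is identified, we count draws along the usual lines~\cite{garivier,lattimore}.

\section{Conclusion}
For Gaussian bandits with at least three arms, changing the $f$-divergence and the monotone exposure can improve BelMan to regret $\log^2T$ on each instance and $\rho(T)$ in the worst case, and no further. With two arms, the same freedom is enough for asymptotic efficiency.

Our lower bounds do not cover exposures that oscillate, adapt to the rewards or depend on the horizon. They do not cover other barycentres or the Bernoulli and exponential models used in the experiments of~\cite{belman}. The worst-case lower bounds hold along a sequence of horizons. Our constants grow quickly with $K$, and the optimal dependence on $K$ remains open.

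\appendix
\section{Supplementary Material for Section~\ref{sec:method} (Methodology)}

\subsection{Proof of Lemma~\ref{lem:profile}}
For $\kappa>0$, define the overlap of a density $p$ with $q$ by
\[
O_\kappa(p)\triangleq\int\min(p,\kappa q)=\min_S\Big(\int_{S^c}p+\kappa\int_Sq\Big).
\]
The minimum is attained at $S=\{p>\kappa q\}$. Let $\nu$ be the second derivative of $f$, a nonzero positive measure on $(0,\infty)$. Taylor's formula reads
\[
f(x)=f'_-(1)(x-1)+\int_{(0,1)}(\kappa-x)_+\,\nu(\mathrm d\kappa)+\int_{[1,\infty)}(x-\kappa)_+\,\nu(\mathrm d\kappa).
\]
By Tonelli's theorem,
\begin{equation}\label{eq:rep}
D_f(p\|q)=\int\big[\min(1,\kappa)-O_\kappa(p)\big]\,\nu(\mathrm d\kappa),
\end{equation}
with a nonnegative integrand. Let $F(x)\triangleq\int_{-x}^xq$. This function is increasing and concave on $[0,\infty)$.

\emph{(i)} For $s\le1$, the optimal set for $p_{0,s}$ is a centred interval, possibly empty or the whole line. Hence
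\begin{equation}\label{eq:centred}
O_\kappa(p_{0,s})=\min_{x\in[0,\infty]}\big[1-F(x)+\kappa F(sx)\big].
\end{equation}
This is a minimum of concave nondecreasing functions of $s$. By~\eqref{eq:rep}, $\Psi$ is convex and nonincreasing on $(0,1]$. Since $\Psi(1)=0$, the extension by zero preserves both properties.

\emph{(ii)} By~\eqref{eq:rep}, it suffices to show that
\begin{equation}\label{eq:compare}
O_\kappa(p_{z',s/B})\le O_\kappa(p_{z,s})\qquad\text{for }|z|,|z'|\le\sqrt K,\ s\le\tfrac12,\ \kappa>0.
\end{equation}
The optimal set $S$ for $p_{z,s}$ is an interval of some half-width $w\ge0$. Its centre $z/(1-s^2)$ has absolute value at most $2\sqrt K$. Let $S'$ be the interval with centre $z'$ and half-width $w/B$. Among intervals of a given length, the one centred at the mean has the largest Gaussian mass. Therefore
\[
\int_{S'}p_{z',s/B}=F(w/s)\ge\int_Sp_{z,s},\qquad \int_{S'}q\le F(w/B).
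\]
If $w\ge4\sqrt K$, then $\int_Sq\ge F(w/2)\ge F(w/B)$. Otherwise $S\subset[-6\sqrt K,6\sqrt K]$, so $\int_Sq\ge2we^{-18K}/\sqrt{2\pi}\ge F(w/B)$. In both cases $\int_{S'}q\le\int_Sq$, which proves~\eqref{eq:compare}.

\emph{(iii)} First take $z=0$ and $s$ small, and let $x_0\triangleq\sqrt{\log(1/s)}$. Choosing $x=\sqrt2x_0$ in~\eqref{eq:centred} gives $O_1(p_{0,s})\le s+\sqrt2sx_0$. Conversely, $F(sx)\gtrsim sx_0$ for $x\ge x_0$, while $1-F(x)\gtrsim\sqrt s/x_0\gtrsim sx_0$ for $x\le x_0$. Thus $O_1(p_{0,s})\asymp\omega(s)$. By~\eqref{eq:compare}, the same holds for all $|z|\le\sqrt K$ when $s$ is below a threshold depending only on $K$. The remaining pairs $(z,s)$ lie in a compact set on which both sides are continuous and positive.

\emph{(iv)} By~\eqref{eq:centred}, $O_\kappa(p_{0,s})$ decreases to $0$ as $s\to0$. Monotone convergence gives $\Psi(0+)=\int\min(1,\kappa)\,\nu(\mathrm d\kappa)>0$. If this is finite, then $O_\kappa\ge\min(1,\kappa)O_1$ yields
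\[
\Psi(0+)-\Psi(s)=\int O_\kappa(p_{0,s})\,\nu(\mathrm d\kappa)\ge\Psi(0+)\,O_1(p_{0,s})\qquad(s\le1).
\]
We conclude by (iii). \qed

\subsection{Two Probabilistic Tools}
Ville's inequality for the martingale $\exp\big(xn(m_{a,n}-\mu_a)-nx^2/2\big)$ gives, for $x,n_0>0$,
\begin{equation}\label{eq:ville}
\prob(\exists n\ge n_0:\ m_{a,n}-\mu_a\ge x)\le e^{-n_0x^2/2}.
\end{equation}
The same bound holds for downward deviations.

Next, let $\mu'$ be an instance obtained from $\mu$ by raising $\mu_a$ by $w$, so that arm $a$ exceeds every other arm by at least $g>0$. For $0\le n\le T/2$,
\begin{equation}\label{eq:change}
\prob_\mu(N_a(T)\le n)\le e^{nw^2/2}\sqrt{\frac{2R_T(\mu')}{gT}} .
\end{equation}
Indeed, the event depends only on the first $\lfloor n\rfloor$ rewards of arm $a$ and on the rewards of the other arms. The likelihood ratio of these variables has second moment at most $e^{nw^2}$ under $\mu'$. By Markov's inequality, the event has probability at most $2R_T(\mu')/(gT)$ under $\mu'$. The Cauchy--Schwarz inequality gives~\eqref{eq:change}.

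Any arm can be raised to $(1+\mu^*)/2$. Hence, if the regret is $o(T)$ on every instance, then $N_a(T)\to\infty$ almost surely for every arm of every instance.

\subsection{Proof of Lemma~\ref{lem:exploit}}
Take an instance with $\Dmax>0$. Almost surely every count tends to infinity. Thus $\sigma$ has a positive limit and every $s_a$ tends to $0$. If $\Psi$ were infinite at some point, Lemma~\ref{lem:profile}(i) and (ii) would make every $D_a$ infinite from some step on. Only arm~1 would be drawn afterwards, a contradiction. So $\Psi$ is finite.

Set $L\triangleq32KB^2$. Consider any instance and any arm $b$ with $\Delta_b>0$, and let $g_a\triangleq\max(\Delta_a,\Delta_b)\le\Dmax$. We show that~\eqref{eq:exploit} holds whenever $T\ge K$ and
\begin{equation}\label{eq:hyp}
\prob\big(N_a(T)\le L/g_a^2\big)\le\frac1{8K}\ \text{ for all }a,\qquad
\sum_{a:\Delta_a>0}\E N_a(2T)\le\frac T{16}.
\end{equation}
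By~\eqref{eq:hyp}, \eqref{eq:ville} and Markov's inequality, each of the following four events fails with probability at most $1/8$:
\begin{itemize}
\item $N_a(T)>L/g_a^2$ for all $a$;
\item $|m_{a,n}-\mu_a|\le g_a/4$ for all $a$ and all $n\ge L/g_a^2$;
\item at most $T/2$ of the first $2T$ draws are suboptimal;
\item $N_b(2T)\le8\,\E N_b(2T)$.
\end{itemize}
Fix an outcome in all four. Some optimal arm $i$ is drawn at least $T/(2K)$ times during steps $T,\dots,2T-1$. Let $t$ be the last of these steps at which it is drawn. Counting its initial draw, we have $n_i\ge T/(2K)$ at this step.

At step $t$, we have $\Dmax/2\le d\le3\Dmax/2$ and $\min_an_a\ge L/\Dmax^2$. By~\eqref{eq:sigma}, $\Dmax/\sqrt{8K}\le\sigma\le\Dmax$. Hence every relative width is at most $\sqrt{8K/L}=1/(2B)$, and
\[
Bs_i\le\frac{C}{\Dmax\sqrt T},\qquad \frac{s_b}B\ge\frac1{C\Dmax\sqrt{\E N_b(2T)}} .
\]
Since arm $i$ is drawn, Lemma~\ref{lem:profile}(ii) gives
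\[
\tau(t)\,[\Psi(Bs_i)-\Psi(s_b/B)]\le\tau(t)(D_i-D_b)\le m_i-m_b\le2\Delta_b .
\]
As $\Psi$ is nonincreasing, this proves~\eqref{eq:exploit}.

\emph{(i)} On a fixed instance, \eqref{eq:hyp} holds for all large $T$, because all counts tend to infinity and the regret is $o(T)$.

\emph{(ii)} Let $b$ have gap $\delta$. Choose $\eta\le1/(4C^4)$ so that $e^{2L}\sqrt{2\eta}\le1/(8K)$. For each arm $a$, apply~\eqref{eq:change} with $\mu'_a=\mu^*+g_a\le3/4$ and $n=L/g_a^2\le T/2$. Here $w\le2g_a$ and we may take $g=\delta$, which gives the first half of~\eqref{eq:hyp}. The sum in the second half is at most $R^*_{2T}/\delta\le\eta T\le T/16$. In particular $\E N_b(2T)\le T/(4C^4)$. The second argument of $\Psi$ in~\eqref{eq:exploit} is therefore at least twice the first, and the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:recover}}
The profile is finite by Lemma~\ref{lem:exploit}. Take $\mu=(\frac12,\frac14,\dots,\frac14)$ and write $y=y_T$. Consider the event that $m_{1,1}\in[-y-1,-y]$ and that $|m_{a,n}|\le2$ for all $a\ge2$ and $n\ge1$. By~\eqref{eq:ville} with $x=3/2$ and by independence, its probability is at least
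\[
3^{-(K-1)}(2\pi)^{-1/2}e^{-(y+3/2)^2/2}=T^{-1/8-o(1)} .
\]
If $N_1(T)=1$ throughout this event, then $R_T(\mu)\ge T^{7/8-o(1)}$. This is impossible for large $T$. So, for some outcome in the event, arm~1 is drawn for the second time at a step $t<T$.

At this step $y-2\le d\le y+3$. For large $T$, \eqref{eq:sigma} gives $y/\sqrt{8K}\le\sigma\le y$, and hence
\[
\frac BT\le\frac1{y\sqrt T}\le s_2\le s_1\le\frac{\sqrt{8K}}y\le\frac1{2B}.
\]
By the selection rule, Lemma~\ref{lem:profile} and $\tau(t)\le\tau(T)$,
\[
y/2\le m_2-m_1\le\tau(t)(D_2-D_1)\le\tau(T)\,[\Psi(1/T)-\Psi(C/y)] .
\]
This is the claim. \qed

\section{Supplementary Material for Section~\ref{sec:analysis} (Theoretical Performance Analysis)}

\subsection{Proof of Theorem~\ref{thm:dec}}
If either claim fails, there is $\gamma\in[\frac12,1)$ such that the regret is $O(T^\gamma)$ on every instance. We assume this from now on. Define the finite nondecreasing function $\psi(x)\triangleq\Psi(4C/\sqrt x)$, and let $\lambda\triangleq1/(8BC)$. We first show that
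\begin{equation}\label{eq:explore}
\tau(t)\,\big[\psi(t/4)-\psi(\sqrt{\log t})\big]\ge\lambda/2\qquad\text{for infinitely many }t.
\end{equation}

Consider the instance $(\frac12,\frac12-\lambda,\dots,\frac12-\lambda)$. By~\eqref{eq:change} with $w\le1$,
\[
\prob\Big(N_2(T)\le\frac{1-\gamma}2\log T\Big)=O\big(T^{-(1-\gamma)/4}\big).
\]
The Borel--Cantelli lemma along powers of two gives $\liminf_tN_2(t)/\log t>0$ almost surely. Also, almost surely, all counts tend to infinity, $m_1-m_2\to\lambda$, and $\sigma$ has a limit in $(0,\lambda/2]$. For all large $t$, it follows that
\[
\frac{s_1}B\ge\frac1{B\lambda\sqrt t}=\frac{8C}{\sqrt t},\qquad Bs_2\le\frac{4C}{(\log t)^{1/4}} .
\]
By Lemma~\ref{lem:profile}, $D_1\le\psi(t/4)$ and $D_2\ge\psi(\sqrt{\log t})$. Arm~2 is drawn at infinitely many steps, and at each of them $m_1-m_2\le\tau(t)(D_1-D_2)$. This proves~\eqref{eq:explore}.

We now use $K\ge3$. For $0<\delta<1/4$, the instance $\mu^\delta\triangleq(\frac12,\frac12-\delta,\frac14,\dots,\frac14)$ has smallest positive gap $\delta$ and $\Dmax=1/4$. Note that $\tau_-(T)=\tau(2T)$.

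\emph{(a)} Suppose that $R_T^*=O(T^\gamma)$, and let $\beta\triangleq(1-\gamma)/2\le1/4$. For all large $T$, Lemma~\ref{lem:exploit}(ii) applies to $\mu^\delta$ with $\delta=T^{-\beta}$. It gives
\[
\tau(2T)\,[\psi(T)-\psi(T/4)]\le2T^{-\beta}.
\]
Sum this over the powers of two $T\in[\sqrt{\log t},t/2]$. For large $t$, the intervals $[T/4,T]$ cover $[\sqrt{\log t},t/4]$, and $\tau(t)\le\tau(2T)$ in each term. The left-hand side of~\eqref{eq:explore} is therefore $O((\log t)^{-\beta/2})$, a contradiction.

\emph{(b)} Suppose that the regret is polylogarithmic on every instance. Apply Lemma~\ref{lem:exploit}(i) to arm~2 of $\mu^\delta$ with $\delta=\lambda/16$. For some $k$ and all large $T$,
\[
\tau(2T)\,[\psi(T)-\psi(\log^kT)]\le\lambda/8 .
\]
Use this at $T_1=\lfloor t/2\rfloor$ and at $T_2=\lceil\log^kT_1\rceil$. For large $t$, we have $\log^kT_2\le\sqrt{\log t}$ and $\tau(t)\le\tau(2T_1)\le\tau(2T_2)$. Adding the two inequalities bounds the left-hand side of~\eqref{eq:explore} by $\lambda/4$, a contradiction. \qed

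\subsection{Proof of Theorem~\ref{thm:inc}}
Here $\tau_-(T)=\tau(T)$.

\emph{(a)} Fix the instance and the arm $b$, and let $T$ be large. We may assume that $\E N_b(2T)\le\log^3T$, since otherwise the required bound holds at this horizon. Put
\[
s\triangleq\frac1{C\Dmax\sqrt{\E N_b(2T)}},\qquad T'\triangleq\lfloor T^{1/3}\rfloor,\qquad y\triangleq y_{T'} .
\]
Then $C/(\Dmax\sqrt T)\le1/T'\le s/2$. The function $G(x)\triangleq\tau(T')[\Psi(1/T')-\Psi(x)]$ is concave and nondecreasing, and it vanishes at $1/T'$. Lemma~\ref{lem:exploit}(i) and $\tau(T')\le\tau(T)$ give $G(s)\le2\Delta_b$. Lemma~\ref{lem:recover} gives $G(C/y)\ge y/2>2$. Thus $s<C/y$, and by concavity
\[
2\Delta_b\ge G(s)\ge\frac{s-1/T'}{C/y-1/T'}\cdot\frac y2\ge\frac{sy^2}{4C}.
\]
Equivalently, $\sqrt{\E N_b(2T)}\ge y^2/(8C^2\Delta_b\Dmax)$. The claim follows because $y^2\sim\frac1{12}\log T$ and $\E N_b(\cdot)$ is nondecreasing.

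\emph{(b)} Let $\eta$ be as in Lemma~\ref{lem:exploit}(ii). Since $\rho(2T)\sim2^{3/4}\rho(T)$, it suffices to refute the assumption that $R^*_{2T}\le\eta\rho(T)/40$ for all large $T$. Under this assumption, Lemmas~\ref{lem:exploit} and~\ref{lem:recover} both apply. Put
\[
\delta_T\triangleq\frac{\rho(T)}{40\,T},\qquad v_T\triangleq\frac C{\delta_T\sqrt T}=T^{-1/4+o(1)} .
\]
Lemma~\ref{lem:exploit}(ii), for the instance $(\frac12,\frac12-\delta_T,\dots,\frac12-\delta_T)$, gives
\[
\tau(T)\,[\Psi(v_T)-\Psi(2v_T)]\le2\delta_T\qquad\text{for all large }T.
\]
Both $\delta_{2T}/\delta_T$ and $v_{2T}/v_T$ tend to $2^{-1/4}\in(0.5,0.9)$. For large $T$, the intervals $[v_{2^jT},2v_{2^jT}]$ with $j\ge0$ therefore cover $(0,v_T]$. We sum over $j$ and use $\tau(2^jT)\ge\tau(T)$. This shows that $\Psi(0+)<\infty$ and that $\phi(s)\triangleq\Psi(0+)-\Psi(s)$ satisfies
\[
\tau(T)\,\phi(v_T)\le20\,\delta_T .
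\]
On the other hand, Lemma~\ref{lem:recover} gives $\tau(T)\,\phi(C/y_T)\ge y_T/2$.

We eliminate $\tau(T)$ between these two inequalities. Let $V\triangleq\phi/\omega$. Since
\[
\omega(C/y_T)\sim\frac C{y_T}\sqrt{\frac{\log\log T}2},\qquad
\omega(v_T)\sim\frac{C\sqrt{\log T}}{2\delta_T\sqrt T},
\]
we obtain
\[
\frac{V(v_T)}{V(C/y_T)}\le\frac{40\,\delta_T}{y_T}\cdot\frac{\omega(C/y_T)}{\omega(v_T)}
\sim\frac{160\sqrt2\;\delta_T^2\sqrt{T\log\log T}}{(\log T)^{3/2}}=\frac{\sqrt2}{10}<\frac14 .
\]
Given a sufficiently small $s$, let $T$ be the least integer with $C/y_T\le s$. Then $C/y_T\ge s/2$, so $V(C/y_T)\le\phi(s)/\omega(s/2)\le2V(s)$. Moreover $v_T\le s/2$. Thus every sufficiently small $s$ admits $s'\le s/2$ with $V(s')\le V(s)/2$. Iterating gives $\liminf_{s\to0}V(s)=0$, which contradicts Lemma~\ref{lem:profile}(iv). \qed

\subsection{Proof of Theorem~\ref{thm:tv}}
For total variation, $D_a=1-O_1(p_{z_a,s_a})$. The rule therefore maximises $m_a+\beta_a$, where $\beta_a\triangleq\tau(t)O_1(p_{z_a,s_a})$. Fix a step $t$, and write $x=x_t>2$ and $\tau=\tau(t)=Ax/\omega(1/x)$. By Lemma~\ref{lem:profile}(iii), there are $c_1,c_2>0$, depending only on $K$, such that
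\[
c_1\tau\omega(s_a)\le\beta_a\le c_2\tau\omega(s_a).
\]
We take $A\triangleq4/c_1$. We shall use the implication
\begin{equation}\label{eq:inverse}
\omega(s)\ge w>0\quad\Longrightarrow\quad s^{-2}\lesssim w^{-2}\log(e+1/w).
\end{equation}
To see it, note that $s^{-2}\le w^{-2}\log(e+1/s)\le w^{-2}(1+1/s)$. Hence $1/s\le\max(1,2w^{-2})$, and we substitute this into the logarithm.

Let $\mathcal G_t$ be the event that $|m_{a,n}-\mu_a|\le x/\sqrt n$ for all arms $a$ and all $n\le t$. It fails with probability at most $2Kt^{-3}$. Suppose that it holds and that a suboptimal arm $b$ is drawn at step $t$.

We have $d\le1+2x\le3x$ and $\sigma\le d/2+1\le2x$. For every arm $a$, it follows that $s_a\ge1/(2x\sqrt{n_a})$ and
\[
\beta_a\ge\frac{c_1\tau\omega(1/x)}{2\sqrt{n_a}}=\frac{2x}{\sqrt{n_a}}\ge|m_a-\mu_a| .
\]
Comparing arm $b$ with an optimal arm gives $\mu^*\le m_b+\beta_b\le\mu_b+2\beta_b$. Thus $\beta_b\ge\Delta_b/2$.

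\emph{Case 1: $\sigma\ge\Dmax/\sqrt{8K}$.} We have $\omega(s_b)\ge\Delta_b/(2c_2\tau)$. By~\eqref{eq:inverse},
\begin{equation}\label{eq:count}
n_b=\frac1{\sigma^2s_b^2}\lesssim\frac{\tau^2\log(e+\tau/\Delta_b)}{\Delta_b^2\,\Dmax^2}.
\end{equation}

\emph{Case 2: $\sigma<\Dmax/\sqrt{8K}$.} By~\eqref{eq:sigma}, $d<\Dmax/2$. Some arm $a$ therefore has $|m_a-\mu_a|>\Dmax/4$, which forces $\sqrt{n_a}\le4x/\Dmax$. This has two consequences. First, $\sigma\ge\Dmax/(4x\sqrt K)$ by~\eqref{eq:sigma}. Second, $s_a\ge\sqrt{8K}/(4x)\ge1/x$, so $\beta_a\ge4x$. Since arm $b$ is drawn, $\beta_b\ge\beta_a-d\ge x$, and hence $\omega(s_b)\ge x/(c_2\tau)$. By~\eqref{eq:inverse},
\[
n_b=\frac1{\sigma^2s_b^2}\lesssim\frac{x^2}{\Dmax^2}\cdot\frac{\tau^2}{x^2}\log(e+\tau).
\]
As $\Delta_b<1$, the bound~\eqref{eq:count} holds in this case too.

The exposure is increasing and $\sum_t\prob(\mathcal G_t^c)\lesssim1$. Therefore
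\[
\E N_b(T)\lesssim1+\frac{\tau(T)^2\log(e+\tau(T)/\Delta_b)}{\Delta_b^2\,\Dmax^2}.
\]
Since $\tau(T)^2\asymp\log^2T/\log\log T$ for $T\ge16$, this is the first claim.

For the second claim, let $\delta\triangleq\rho(T)/T$. The arms with $\Delta_b\le\delta$ contribute at most $T\delta=\rho(T)$ in total. Any other arm has $\Dmax\ge\Delta_b>\delta$ and $\log(1/\Delta_b)\le\log T$. Its contribution is at most a constant times $\log^3T/(\delta^3\log\log T)=\rho(T)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:main} and~\ref{cor:alpha}}
In Corollary~\ref{cor:main}, the worst-case bound follows from Theorems~\ref{thm:dec}(a) and~\ref{thm:inc}(b). If the regret is polylogarithmic on every instance, Theorem~\ref{thm:dec}(b) forces the monotone exposure to be nondecreasing, and Theorem~\ref{thm:inc}(a) applies. Theorem~\ref{thm:tv} gives the matching bounds.

For Corollary~\ref{cor:alpha}, we let constants depend also on $\alpha$. For $|z|,s\le\sqrt K$,
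\[
1-D_f(p_{z,s}\|q)=\frac{s^{1-\alpha}}{\sqrt{\alpha+(1-\alpha)s^2}}
\exp\Big(-\frac{\alpha(1-\alpha)z^2}{2(\alpha+(1-\alpha)s^2)}\Big)\asymp s^{1-\alpha}.
\]
The proof of Theorem~\ref{thm:tv} applies with $s^{1-\alpha}$ in place of $\omega(s)$. The exposure becomes $\tau(t)=Ax_t^{2-\alpha}$, and the conclusion of~\eqref{eq:inverse} becomes $s^{-2}\le w^{-2/(1-\alpha)}$. Case~1 gives $n_b\lesssim(\tau/\Delta_b)^{2/(1-\alpha)}/\Dmax^2$, and Case~2 gives $n_b\lesssim x^4/\Dmax^2$. Both are $O\big((\log t)^{(2-\alpha)/(1-\alpha)}\big)$ on a fixed instance.

Conversely, Lemma~\ref{lem:recover} gives $\tau(T)\gtrsim y_T^{2-\alpha}$. On a fixed instance, Lemma~\ref{lem:exploit}(i) then gives
\[
(\E N_b(2T))^{-(1-\alpha)/2}=O\big(1/\tau(T)+T^{-(1-\alpha)/2}\big)=O\big(y_T^{-(2-\alpha)}\big).
\]
This is the lower bound. \qed

\section{Supplementary Material for Section~\ref{sec:two} (Application to Two-Armed Bandits)}

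\subsection{The Decision Rule}
Differentiation gives $(\log H)'(u)=-1/(2u(1+u)^2)$. Thus $H$ decreases to $1$, and
\begin{equation}\label{eq:margin}
\frac{H(u)}{H(u+1)}\ge1+\frac1{8(1+u)^3}\qquad(u>0).
\end{equation}
For real $t\ge1$, we have $\ell(t)\ge1$ and $0<\ell'(t)\le3/t$. Hence $(\log\tau)'(t)\le-\frac1{2t}+\frac3{8t}<0$, and the exposure is decreasing. Also $\tau(t)\ge t^{-1/2}$, because $H(1)<\sqrt{8/e}$.

At step $t$, we call the arm $i$ with more draws the \emph{leader}, taking $i=1$ if the counts are equal. The other arm $j$ is the \emph{follower}. Almost surely $d=|m_1-m_2|>0$ at every step. We write
\[
N\triangleq n_i,\qquad n\triangleq n_j,\qquad r\triangleq\frac nN,\qquad u\triangleq\frac{nd^2}2,\qquad U\triangleq\frac{Nd^2}2 .
\]

\begin{lemma}[Decision rule]\label{lem:rule}
There are absolute constants $c>0$ and $t_0$ such that, at every step $t\ge t_0$:
\begin{enumerate}
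\item[(a)] if $m_j>m_i$, the follower is drawn;
\item[(b)] if $m_j<m_i$ and $u\ge\ell(t)+1$, the leader is drawn;
\item[(c)] if $m_j<m_i$, $u\le\ell(t)-1$ and $r\le c(1+u)^{-6}$, the follower is drawn.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell(t)$ and $\tau=\tau(t)$. Both arms have $|z_a|=z\triangleq d/(2\sigma)$. We have $2z^2+s_i^2+s_j^2=2$, $s_i^2=rs_j^2$, and $2z^2=us_j^2=Us_i^2$. For $s^2<2$, Gaussian integration gives
\[
\KL(p_{z,s}\|q)=\frac{z^2+s^2-1}2-\log s,\qquad
1+\chi^2(p_{z,s}\|q)=\frac{\exp\big(z^2/(2-s^2)\big)}{s\sqrt{2-s^2}} .
\]
Split $D_i-D_j=\Gamma+\Xi$ into its KL part $\Gamma$ and its $\chi^2$ part $\Xi$.

The KL part is $\Gamma=\frac12\log\frac1r-(1-z^2)\frac{1-r}{1+r}$. Since $\frac12\log\frac1r\ge\frac{1-r}{1+r}$,
\begin{equation}\label{eq:gamma}
\max\Big\{0,\ \frac12\log\frac1r-1\Big\}\le\Gamma\le\frac12\log\frac1r .
\end{equation}

For the $\chi^2$ part, let $h(v)\triangleq(1+v)^{-1/2}\exp\big(\frac v{2(1+v)}\big)$, a decreasing function of $v>0$. We have $2-s_i^2=s_j^2(1+u)$ and $2-s_j^2=s_i^2(1+U)$. Hence
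\[
\Xi=\frac{h(u)-h(U)}{s_is_j}=\frac{d^2}4\Big(1+\frac1u+\frac1U\Big)\sqrt{Nn}\,\big(h(u)-h(U)\big)\ge0 .
\]
Thus $D_i\ge D_j$, which proves (a).

Using $d\sqrt n=\sqrt{2u}$, $t=N(1+r)$ and $(1+u)h(u)/\sqrt u=\sqrt e\,H(u)$, we find
\begin{equation}\label{eq:xi}
\frac{\tau\,\Xi}d=\frac{J\,H(u)}{H(\ell)},\qquad
J\triangleq\frac1{\sqrt{1+r}}\Big(1+\frac r{1+u}\Big)\Big(1-\frac{h(U)}{h(u)}\Big).
\end{equation}
Let $\xi\triangleq\sqrt{(1+u)/(1+U)}\ge\sqrt r$. Then $\xi\le h(U)/h(u)\le\sqrt e\,\xi$, so
\begin{equation}\label{eq:J}
1-3\xi\le J\le\sqrt{1+r}\,(1-\sqrt r)\le1-\sqrt r/2 .
\end{equation}

\emph{(b)} We must show that $\tau(\Gamma+\Xi)<d$. By \eqref{eq:gamma}--\eqref{eq:J}, $td^2\ge2u/r$ and $H\ge1$,
\[
H(\ell)\,\frac{\tau(\Gamma+\Xi)}d\le H(u)+\sqrt r\,\Big(\frac{\log(1/r)}{\sqrt u}-\frac12\Big).
\]
The last term is positive only if $\log(1/r)>\sqrt\ell/2$. It is therefore at most $\sup_{v\ge\sqrt\ell/2}ve^{-v/2}=o(\ell^{-3})$. By~\eqref{eq:margin}, $H(\ell)-H(u)\ge1/(8(1+\ell)^3)$. So the right-hand side is less than $H(\ell)$ once $t$ exceeds an absolute constant $t_0$.

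\emph{(c)} We must show that $\tau(\Gamma+\Xi)>d$. Let $U_0\triangleq10^6$. If $U<U_0$, then $d\le2\sqrt{U_0/t}$. By~\eqref{eq:gamma}, $\tau\Gamma\ge t^{-1/2}(\frac12\log\frac1c-1)$, which exceeds $d$ if $c$ is small enough.

If $U\ge U_0$, then $\xi^2\le2/U_0$ when $u<1$, and $\xi^2\le2r$ when $u\ge1$. For small enough $c$, both cases give $3\xi\le1/(16(1+u)^3)$. Since $\ell\ge u+1$, \eqref{eq:margin}, \eqref{eq:xi} and~\eqref{eq:J} yield
\[
\frac{\tau\,\Xi}d\ge\Big(1-\frac1{16(1+u)^3}\Big)\Big(1+\frac1{8(1+u)^3}\Big)>1 .
\]
As $\Gamma$ and $\Xi$ are nonnegative, this proves (c). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
The argument is symmetric in the arms, so let arm~1 be optimal. The draws before step $t_0$ contribute $O(1)$ to $\E N_2(T)$. Each step $t\in[t_0,T)$ at which arm~2 is drawn is of one of four types.

\emph{Type 1: $m_2>\mu_2+\varepsilon\Delta$.} Each value of $n_2$ occurs at most once among the steps that draw arm~2. The expected number of these steps is at most $\sum_{n\ge1}e^{-n\varepsilon^2\Delta^2/2}\le2/(\varepsilon\Delta)^2$.

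\emph{Type 2: arm~1 leads and $m_1<\mu_1-\varepsilon\Delta$.} Here $n_1\ge t/2$. By~\eqref{eq:ville}, the expected number is at most $\sum_{t\ge1}e^{-t\varepsilon^2\Delta^2/4}\le4/(\varepsilon\Delta)^2$.

\emph{Type 3: arm~1 leads and the step is not of type 1 or 2.} Then $m_1-m_2\ge(1-2\varepsilon)\Delta$. By Lemma~\ref{lem:rule}(b),
\[
n_2<\frac{2(\ell(T)+1)}{(1-2\varepsilon)^2\Delta^2},
\]
and the right-hand side also bounds the number of these steps.

\emph{Type 4: arm~2 leads and the step is not of type 1.} By Lemma~\ref{lem:rule}(a), $m_1<m_2\le\mu_1-\Delta/2$. With $n=n_1$, this gives
\begin{equation}\label{eq:dev}
\mu_1-m_{1,n}\ge\Delta/2+\sqrt{2u/n}.
\end{equation}
By Lemma~\ref{lem:rule}(c) and $t\le2n/r$, either $u>\ell(t)-1$ or $t<2n(1+u)^6/c$.

For the first alternative, we use~\eqref{eq:dev} and a union bound over $n$. The expected number of such steps is at most
\[
\sum_{t\ge1}\sum_{n\ge1}e^{-n\Delta^2/8}\,e^{1-\ell(t)}\le\frac8{\Delta^2}\sum_{t\ge1}\frac1{t\log^2(et)}=O(\Delta^{-2}).
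\]

For the second alternative, define for $k\ge0$
\[
Z_k\triangleq2^{-k/2}\max_{1\le n<2^{k+1}}n\,(\mu_1-m_{1,n})_+ .
\]
Doob's maximal inequality gives $\prob(Z_k\ge x)\le e^{-x^2/4}$ for $x>0$. If $2^k\le n<2^{k+1}$, then~\eqref{eq:dev} implies $Z_k\ge2^{k/2}\Delta/2+\sqrt{2u}$. The number of such steps is therefore at most
\[
\sum_{k\ge0}\frac{2^{k+2}}c\,(1+Z_k^2)^6\,\mathbf 1\{Z_k\ge2^{k/2}\Delta/2\}.
\]
By the Cauchy--Schwarz inequality, its expectation is at most an absolute constant times $\sum_k2^ke^{-2^k\Delta^2/32}=O(\Delta^{-2})$.

We add the four types and multiply by $\Delta<1$ to obtain the stated bound. Letting $T\to\infty$ and then $\varepsilon\to0$ gives the constant $2/\Delta$. Taking $\varepsilon=1/4$ gives $R_T(\mu)\le\min\{T\Delta,\,O(\log T)/\Delta\}=O(\sqrt{T\log T})$, uniformly in $\mu$. \qed

\end{document}
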